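\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,dsfont,fullpage,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent{\it Proof:~}}{\hfill$\diamondsuit$\par\medskip}

\DeclareMathOperator{\diag}{diag}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathcal{R}}
\def\one{\mathds{1}}
\def\Adf{A_{\textnormal{df}}}
\newcommand{\X}[1]{\boldsymbol{X_{#1}}}
\newcommand{\D}[1]{\boldsymbol{D_{#1}}}

\begin{document}

\title{A family-tree proof that phase-type delays do not affect the exponential ergodicity of unimolecular mass-action reaction networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many biochemical reactions release their products only after a delay, and one would like to know when this matters for stability. Briat and Khammash showed that it does not for open irreducible networks with zeroth- and first-order mass-action kinetics and phase-type distributed delays. Such a network is exponentially ergodic exactly when its delay-free counterpart is, and both properties amount to the Hurwitz stability of a matrix. We give a short and elementary proof of this theorem. The family tree of a molecule does not depend on the delays. The mean time that the family spends in the system is bounded below in terms of the mean height of the tree and above in terms of its mean size, and these two means are finite together. The proof uses no Foster--Lyapunov theorem, no Perron--Frobenius theory and no Schur complement, and it needs neither openness nor irreducibility. The same bounds give a by-product for such networks: if every species can be produced from the empty state, then independent, almost surely finite delays with arbitrary distributions do not affect the convergence in law of the molecular counts.
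\end{abstract}

\section{Introduction}

Transcription, translation, maturation and transport take time, and models of reaction networks often represent these steps by delays \cite{Bratsun,Barrio,Jansen}. Delays can create oscillations \cite{Bratsun}, so a stability property of a network cannot be expected to survive their introduction in general. Linear positive systems are a known exception in the deterministic setting \cite{Haddad}.

For stochastic networks, the usual notion of stability is ergodicity. Briat and Khammash \cite{BK} studied it for delays with phase-type distributions, which can be encoded by finitely many additional species. Their main theorem \cite[Section 5.2]{BK} concerns open irreducible unimolecular mass-action networks. It asserts the equivalence of five properties: the exponential ergodicity of the delayed, the augmented and the delay-free networks, and the Hurwitz stability of the characteristic matrices of the last two.

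Their proof first transfers irreducibility to the augmented network. It then applies the Foster--Lyapunov theorem of Meyn and Tweedie \cite{MT} to a linear function supplied by the theory of Metzler matrices, as in \cite{GBK}. The two characteristic matrices are compared through a block identity and a Schur complement criterion for Metzler matrices. Finally, Hurwitz stability is deduced from ergodicity by passing from the convergence of distributions to that of means, a step which needs a further argument (Remark \ref{rem:means}).

More is now known about networks without delays. Foster--Lyapunov conditions for stability and instability can be found in \cite{Xu,CH} and their references. The closest work is that of Wu, Kang and Jia \cite{WKJ}, who classify the long-time behavior of possibly reducible unimolecular networks by treating the stable, critical and unstable regimes in turn. In particular, they prove by coupling that Hurwitz stability implies exponential ergodicity without irreducibility. These results can be used for the probabilistic steps of \cite{BK}, but the effect of the delays on the characteristic matrix must then still be analyzed separately.

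The aim of this paper is to prove the whole theorem with a single argument. A delay changes when the descendants of a molecule appear, but not which descendants appear. We show that the delay-free matrix is Hurwitz stable if and only if the family trees have finite mean size, and also if and only if they have finite mean height. Finite mean size gives ergodicity, and ergodicity gives finite mean height. This closes one cycle of implications, with no distinction between critical and unstable networks or between reducible and irreducible ones. The only facts about unimolecular networks taken as known are that their molecules evolve independently, without explosion, and that their means solve the rate equation.

The individual tools come from the classical theory of branching processes \cite{AN}, and we do not claim them as new. The link between limit laws under immigration and finite mean extinction times appears in Kaplan \cite{Kaplan73}; see also \cite{Kaplan74} for age-dependent processes. Proposition \ref{prop:tree} is classical in content, and its proof uses a fractional linear bound in the spirit of Agresti \cite{Agresti}. The coupling which lets the initial population die out is standard \cite{Szucs,Li}, as is uniformization. Our contribution is to arrange these tools so that the delays enter only through the two bounds of Proposition \ref{prop:time}.

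\medskip
\noindent\textbf{Outline.} Section \ref{sec:prelim} fixes the model. Section \ref{sec:trees} proves two propositions on family trees, from which Section \ref{sec:erg} derives the theorem. Section \ref{sec:general}, which is not needed for the theorem, treats general delay distributions. Section \ref{sec:concl} concludes.

\medskip
\noindent\textbf{Notations.} We write $e_i$ for the standard basis vectors, $\one$ for the all-ones vector and $|x|$ for the $\ell^1$-norm. Inequalities between vectors or matrices are entrywise. A matrix is Hurwitz stable when its spectrum lies in the open left half-plane. The total variation distance is $\|p-q\|=\sup_E|p(E)-q(E)|$.

\section{Preliminaries on stochastic reaction networks}\label{sec:prelim}

\subsection{Unimolecular networks without delays}

A unimolecular mass-action network $(\X{},\R)$ has species $\X{1},\ldots,\X{d}$ and a finite set of reactions $\R=\R_0\cup\R_1\cup\dots\cup\R_d$. Reaction $k$ has a rate constant $r_k>0$ and a vector of products $y_k\in\mathbb{Z}_{\ge0}^d$. If $k\in\R_0$, it consumes nothing and has propensity $r_k$. If $k\in\R_i$ with $i\ge1$, it consumes one molecule of $\X{i}$ and has propensity $r_kx_i$. A catalyst is counted as both consumed and produced. The characteristic matrix $\Adf$ and the inflow $b$ are given by
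\begin{equation}
  \Adf e_i=\sum_{k\in\R_i}r_k(y_k-e_i),\qquad b=\sum_{k\in\R_0}r_ky_k .
\end{equation}
These propensities say that the reactions in $\R_0$ fire as Poisson processes and that each molecule reacts independently of the others. The vector of counts $X(t)$ is thus a multitype branching process with immigration. It does not explode, and its mean is finite and solves
\begin{equation}\label{eq:mean}
  \frac{d}{dt}\E[X(t)]=\Adf\E[X(t)]+b;
\end{equation}
see \cite[Chapter V]{AN} and \cite{GLO}.

\subsection{Unimolecular networks with delays}

In the delayed network $(\X{},\R,\tau)$, the products are split as $y_k=f_k+g_k$ with $f_k,g_k\in\mathbb{Z}^d_{\ge0}$. When reaction $k$ fires, its reactant is removed and $f_k$ is released at once. The part $g_k$ is released after an almost surely finite delay $\tau_k$, drawn independently at each firing. A non-delayed reaction has $g_k=0$ and $\tau_k=0$. The absorbing realization of \cite[Section 4]{BK} has $f_k=0$, while in the non-absorbing one $f_k$ is the preserved reactant.

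The delay $\tau_k$ is phase-type if it is the absorption time of a finite Markov chain with initial probability row vector $\alpha_k$ and Hurwitz stable subgenerator $H_k$. The exit rates form the vector $h_k=-H_k\one$. The mean absorption times from the various phases are finite, being the entries of $-H_k^{-1}\one$.

Let a molecule $\D{k,p}$ stand for a pending delay of reaction $k$ which is in phase $p$. The \emph{augmented network} is obtained by replacing each delayed reaction by
\begin{equation}
  \text{reactant}\xrightarrow{\ r_k\alpha_{k,p}\ }f_k+\D{k,p},\qquad
  \D{k,p}\xrightarrow{\ (H_k)_{pq}\ }\D{k,q}\quad(q\ne p),\qquad
  \D{k,p}\xrightarrow{\ h_{k,p}\ }g_k .
\end{equation}
It is a unimolecular network without delays. Its state is $\tilde X=(X,D)$, and when $D(0)=0$ the block $X$ is the vector of counts of the delayed network. We denote its inflow by $\tilde b$ and its characteristic matrix by
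\begin{equation}
  \mathcal{A}=\begin{bmatrix}A&B\\C&H^T\end{bmatrix},\qquad H=\diag_k(H_k).
\end{equation}
This is the matrix of \cite[Section 5.2]{BK}. The expressions of its blocks will not be needed.

\subsection{Ergodicity}

\begin{define}\label{def:erg}
Let $p_{x_0}(t,x)$ be the probability that the counts of a network equal $x$ at time $t$ when they start from $x_0$. The network is \emph{ergodic} if there is a probability distribution $p^*$ such that $p_{x_0}(t,x)-p^*(x)\to0$ for all nonnegative integer vectors $x_0$ and $x$. It is \emph{exponentially ergodic} if each of these differences is $O(e^{-ct})$ for some $c>0$.
\end{define}

For a network without delays, this is \cite[Definition 1]{BK}. Indeed, the convergence then holds in $\ell^1$ by Scheff\'e's lemma, and taking limits in the Chapman--Kolmogorov equation shows that $p^*$ is the unique stationary distribution.

For the delayed network, we apply the definition to $X(t)$ alone, with no delay pending at time $0$. In \cite{BK} the delayed network is identified with the augmented one, which is a more demanding reading. Theorem \ref{th:main} covers both.

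\section{Family trees of molecules}\label{sec:trees}

This section attaches to each molecule a tree which does not depend on the delays. The tree is related first to the matrix $\Adf$ and then to the delayed dynamics.

\subsection{Construction of the trees}

Fix $\rho>\max_{i\ge1}\sum_{k\in\R_i}r_k$. Add to each $\R_i$, $i\ge1$, a non-delayed idle reaction $\X{i}\to\X{i}$, with its rate chosen so that $\sum_{k\in\R_i}r_k=\rho$. This changes none of the count processes or matrices above. Every molecule of $\X{i}$ now lives for an exponential time of mean $1/\rho$. Independently of this time, it ends its life by reaction $k\in\R_i$ with probability $r_k/\rho$, and we call the products $y_k$ its \emph{children}.

The family of one molecule of $\X{i}$ can therefore be generated in two stages. First draw the reactions of all its members. This gives a multitype Galton--Watson tree $T_i$, labelled by reactions, whose law does not involve the delays. Then, given $T_i$, draw independently the lifetime of each member and the delay of its reaction.

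Let $N_i$ be the number of members of $T_i$ (its \emph{size}) and let $G_i$ be the number of its nonempty generations (its \emph{height}). Let $M_{ij}=\sum_{k\in\R_i}(r_k/\rho)\,y_{k,j}$ be the mean number of children of species $\X{j}$ of a molecule of $\X{i}$. Then $M\ge0$ and
\begin{equation}\label{eq:M}
  \Adf^T=\rho(M-I),\qquad \E[N_i]=\sum_{n\ge0}e_i^TM^n\one .
\end{equation}

\subsection{Size and height}

The first result expresses Hurwitz stability in terms of the trees.

\begin{proposition}\label{prop:tree}
The statements below are equivalent:
\begin{enumerate}[label=(\alph*)]
  \item $\Adf$ is Hurwitz stable.
  \item $\E[N_i]<\infty$ for all $i$.
  \item $\E[G_i]<\infty$ for all $i$.
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{eq:M} and termwise integration of a nonnegative series,
\[
  \rho\int_0^\infty e^{\Adf^Tt}dt=\sum_{n\ge0}M^n\int_0^\infty\rho e^{-\rho t}\frac{(\rho t)^n}{n!}\,dt=\sum_{n\ge0}M^n .
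\]
Hence (a) implies (b). Since $G_i\le N_i$, (b) implies (c).

Assume (c). Let $u_n$ be the vector with entries $u_{n,i}=\P(G_i>n)$, so that $u_0=\one$ and $\sum_n|u_n|=\sum_i\E[G_i]<\infty$. The numbers $\varepsilon_n=\max_k y_k^Tu_n$ are then summable. With $s=y_k^Tu_n$ we have $\prod_j(1-u_{n,j})^{y_{k,j}}\le e^{-s}\le1/(1+s)$. Conditioning on the reaction of the root therefore gives
\[
  u_{n+1,i}=\sum_{k\in\R_i}\frac{r_k}{\rho}\Big(1-\prod_j(1-u_{n,j})^{y_{k,j}}\Big)
  \ge\sum_{k\in\R_i}\frac{r_k}{\rho}\,\frac{y_k^Tu_n}{1+y_k^Tu_n}
  \ge\frac{(Mu_n)_i}{1+\varepsilon_n}.
\]
Thus $Mu_n\le e^{\varepsilon_n}u_{n+1}$, and by induction
\[
  M^n\one\le e^{\varepsilon_0+\dots+\varepsilon_{n-1}}u_n\longrightarrow0 .
\]
So $M^n\to0$, and every eigenvalue $\mu$ of $M$ has modulus less than $1$. The eigenvalues $\rho(\mu-1)$ of $\Adf$ then have negative real part.
\end{proof}

\subsection{Time spent by a family in the network}

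Let $Z_i(t)\in\mathbb{Z}_{\ge0}^d$ count, by species, the members of $T_i$ which are alive at time $t$, the root being born at time $0$. For phase-type delays, let $\tilde Z_z(t)$ be the state of the augmented network started from $z$ with its zeroth-order reactions switched off. Then $|\tilde Z_{e_i}(t)|$ is $|Z_i(t)|$ plus the number of delays pending in the family.

\begin{proposition}\label{prop:time}
For any delay distributions and $i=1,\ldots,d$,
\begin{equation}\label{eq:lower}
  \frac{\E[G_i]}{\rho}\le\int_0^\infty\P(Z_i(t)\ne0)\,dt\le\frac{\E[N_i]}{\rho}.
\end{equation}
For phase-type delays, with $\bar\tau=\max_k\E[\tau_k]$,
\begin{equation}\label{eq:upper}
  \int_0^\infty\E|\tilde Z_{e_i}(t)|\,dt\le\Big(\frac1\rho+\bar\tau\Big)\E[N_i].
\end{equation}
\end{proposition}
\begin{proof}
Condition on $T_i$. The set $\{t:Z_i(t)\ne0\}$ is the union of the lives of the $N_i$ members, and each life has mean length $1/\rho$. For every $n$, the tree contains a line of descent with $\min(G_i,n)$ members, and their lives do not overlap. Taking expectations and letting $n\to\infty$ gives \eqref{eq:lower}.

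Likewise, $\int_0^\infty|\tilde Z_{e_i}(t)|\,dt$ is the sum, over all members, of the lifetime and of the delay that follows it. Each term has conditional mean at most $1/\rho+\bar\tau$, which gives \eqref{eq:upper}.
\end{proof}

\section{Ergodicity analysis of unimolecular networks with phase-type distributed delays}\label{sec:erg}

Every molecule descends either from the initial state or from a firing of a zeroth-order reaction. Indicating initial states by subscripts, we can therefore write
\begin{equation}\label{eq:split}
  \tilde X_z(t)=\tilde X_0(t)+\tilde Z_z(t),\qquad X_{e_i}(t)=X_0(t)+Z_i(t),
\end{equation}
with independent terms in each sum. Equation \eqref{eq:mean} for the augmented network gives
\begin{equation}\label{eq:means}
  \E[\tilde Z_z(t)]=e^{\mathcal{A}t}z,\qquad \E[\tilde X_0(t)]=\int_0^te^{\mathcal{A}s}\tilde b\,ds .
\end{equation}
We are ready to prove the theorem of Briat and Khammash, stated here without their openness and irreducibility assumption.

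\begin{theorem}\label{th:main}
Let $(\X{},\R,\tau)$ have zeroth- and first-order mass-action kinetics and phase-type distributed delays. The statements below are equivalent:
\begin{enumerate}[label=(\alph*)]
  \item The delayed network is exponentially ergodic.
  \item Its augmented network is exponentially ergodic.
  \item $\mathcal{A}$ is Hurwitz stable.
  \item $\Adf$ is Hurwitz stable.
  \item Its delay-free counterpart is exponentially ergodic.
\end{enumerate}
When they hold, there are constants $\kappa,c>0$ and $\beta\ge0$ such that the law $\tilde p_z(t)$ of $\tilde X_z(t)$ and its limit $\tilde p^*$ satisfy
\begin{equation}\label{eq:rate}
  \|\tilde p_z(t)-\tilde p^*\|\le\kappa(|z|+\beta)e^{-ct}\qquad\text{for all $z$ and all $t\ge0$.}
\end{equation}
\end{theorem}

\begin{proof}
\textbf{(d) $\Rightarrow$ (c).} By Proposition \ref{prop:tree} and \eqref{eq:upper}, $\E|\tilde Z_z(t)|$ is integrable on $[0,\infty)$ when $z$ is one molecule of $\X{i}$. The same holds when $z$ is one molecule of $\D{k,p}$, because after a time of finite mean it is replaced by the molecules $g_k$. By \eqref{eq:means}, every column of $e^{\mathcal{A}t}$ is integrable. Applying $e^{\mathcal{A}t}$ to an eigenvector shows that $e^{\lambda t}$ is integrable for every eigenvalue $\lambda$ of $\mathcal{A}$, so $\operatorname{Re}\lambda<0$.

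\smallskip
\textbf{(c) $\Rightarrow$ (b).} Choose $\kappa,c>0$ such that $|e^{\mathcal{A}t}z|\le\kappa e^{-ct}|z|$ for all $z$ and $t\ge0$. By \eqref{eq:split} and \eqref{eq:means},
\begin{equation}\label{eq:coupling}
  \|\tilde p_z(t)-\tilde p_0(t)\|\le\P(\tilde Z_z(t)\ne0)\le\E|\tilde Z_z(t)|\le\kappa e^{-ct}|z|,
\end{equation}
and $\E|\tilde X_0(s)|\le\beta:=\kappa|\tilde b|/c$ for all $s$. Average \eqref{eq:coupling} over $z$ with law $\tilde p_0(s)$. The Markov property gives
\[
  \|\tilde p_0(t+s)-\tilde p_0(t)\|\le\kappa\beta e^{-ct}.
\]
So $\tilde p_0(t)$ is Cauchy in $\ell^1$ and converges to a probability distribution $\tilde p^*$. Letting $s\to\infty$ and adding \eqref{eq:coupling} proves \eqref{eq:rate}, and hence (b).

\smallskip
\textbf{(b) $\Rightarrow$ (a)} is obtained by taking marginals in \eqref{eq:rate} once (b) is known to imply (d). We therefore treat the hypotheses (a) and (b) together.

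\smallskip
\textbf{(a) or (b) $\Rightarrow$ (d).} Write $Y$ for $X$ under (a) and for $\tilde X$ under (b). Choose an integer $m$ such that $\P(|Y_0(t)|=m)$ has a positive limit. By \eqref{eq:split}, $|Y_{e_i}(t)|\ge|Y_0(t)|+|Z_i(t)|$, and the last two terms are independent. Hence
\[
  \P(|Y_0(t)|=m)\,\P(Z_i(t)\ne0)\le\P(|Y_0(t)|\le m)-\P(|Y_{e_i}(t)|\le m).
\]
The two probabilities on the right involve finitely many states, so they converge exponentially fast to the same limit. It follows that $\P(Z_i(t)\ne0)$ is integrable. By \eqref{eq:lower}, $\E[G_i]<\infty$ for every $i$, and Proposition \ref{prop:tree} gives (d).

\smallskip
\textbf{(d) $\Leftrightarrow$ (e).} This is the equivalence of (d) and (a), applied to the network in which no reaction is delayed.
\end{proof}

The proof compares $\mathcal{A}$ with $\Adf$ without computing any block of $\mathcal{A}$. The next two remarks relate it to the presentation in \cite{BK}.

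\begin{remark}\label{rem:means}
In \cite[Theorem 4]{BK}, the convergence of the means is inferred from ergodicity without further argument. Convergence in law alone does not give it. For $\X{1}\to2\X{1}$ and $\X{1}\to\emptyset$ with equal rates, the law tends to the point mass at $0$ from every state, while the mean stays constant. This is not a counterexample to the theorem, since the convergence is not exponential. In the proof above, the rate is used exactly once, to make $\P(Z_i(t)\ne0)$ integrable.
\end{remark}

\begin{remark}\label{rem:space}
Assumption 3 of \cite{BK} asks that the delay-free network have an irreducible state-space $\mathcal{S}\subset\mathbb{Z}^d_{\ge0}$ and no closed component. We take the latter to mean that no nonempty set of species has a constant total count on $\mathcal{S}$. Under this assumption, Theorem \ref{th:main} also holds if ergodicity is required only for initial states in $\mathcal{S}$. Indeed, the proof of (d) uses only the initial states $0,e_1,\ldots,e_d$, and these belong to $\mathcal{S}$.

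To see this, let $J=\{i:N_i=\infty\text{ almost surely}\}$. A reaction with its reactant in $J$ must have a product in $J$, so the total count of these species never decreases. By irreducibility it is constant on $\mathcal{S}$, and so $J$ is empty. Any molecule can thus be removed by a finite sequence of reactions which leaves the others untouched. As no species vanishes identically on $\mathcal{S}$, the claim follows.
\end{remark}

\section{Delays with general distributions}\label{sec:general}

Briat and Khammash conjectured that ergodicity of unimolecular networks is also unaffected by delays which are not phase-type \cite[Section 8]{BK}. Since \eqref{eq:lower} holds for any delay distributions, we obtain the following case of their conjecture. It includes constant deterministic delays and delays with infinite mean.

\begin{proposition}\label{prop:general}
Let $(\X{},\R,\tau)$ have zeroth- and first-order mass-action kinetics and almost surely finite delays, drawn independently at each firing. Assume that the delay-free network can produce every species from the state $0$. Then the statements below are equivalent, ergodicity being understood as in Definition \ref{def:erg}:
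\begin{enumerate}[label=(\alph*)]
  \item The delayed network is ergodic.
  \item $\Adf$ is Hurwitz stable.
  \item The delay-free network is ergodic.
\end{enumerate}
\end{proposition}
\begin{proof}
For $k\in\R_0$, let $W_k(s)$ count the living descendants of one firing of reaction $k$, at time $s$ after the firing. Take independent Poisson processes of rates $r_k$, $k\in\R_0$, on $[0,\infty)$, and mark each point $s$ of the $k$-th process by an independent copy of $W_k(s)$. Indexing past firings by their ages shows that $X_0(t)$ has the law of the sum of the marks in $[0,t]$. By the marking theorem \cite[Chapter 5]{Kingman}, the total number of nonzero marks is Poisson with mean
\[
  \Lambda=\sum_{k\in\R_0}r_k\int_0^\infty\P(W_k(s)\ne0)\,ds\in[0,\infty].
\]
So $X_0(t)$ converges in law if $\Lambda<\infty$, and $|X_0(t)|\to\infty$ in probability if $\Lambda=\infty$.

If (b) holds, Proposition \ref{prop:tree} and \eqref{eq:lower} give $\Lambda\le\sum_jb_j\E[N_j]/\rho<\infty$. The families of the initial molecules are almost surely finite and so die out in finite time. This proves (a).

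If (b) fails, then $\E[G_i]=\infty$ for some $i$. By assumption, some finite chain of reactions leads from a firing of some $k\in\R_0$ to a molecule of $\X{i}$. This chain occurs with positive probability, and given that it does, the family of that molecule is a time-shifted copy of $Z_i$. By \eqref{eq:lower}, $\Lambda=\infty$, so (a) fails.

The equivalence of (b) and (c) is the case of zero delays.
\end{proof}

By Remark \ref{rem:space}, the hypothesis that every species can be produced holds under the standing assumption of \cite{BK}.

\section{Concluding statements}\label{sec:concl}

For unimolecular mass-action networks with phase-type delays, the five conditions of Briat and Khammash all express one property: the family trees have finite mean size or, equivalently, finite mean height. Delays are harmless because they leave these trees unchanged.

The method relies on the independence of the molecules, so it does not apply to the bimolecular networks or to the antithetic integral controller also treated in \cite{BK}. Proposition \ref{prop:general} concerns the law of the current counts under independent delays. It gives no rate of convergence, and it does not address dependent delays or the convergence of the full history of the process.

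\end{document}
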